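\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lw}{\underline{w}}
\newcommand{\uw}{\overline{w}}
\newcommand{\algo}{\textsc{LookBack}}
\newcommand{\mix}{\textsc{MixBack}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.94\textwidth}#1\end{minipage}}\end{center}}

\title{Using Learners' Advice without Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
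\maketitle

\begin{abstract}
A forecaster repeatedly follows one of $N$ experts. Each expert is a learning algorithm, and it learns only in the rounds in which it is followed. Singla, Hassani and Krause showed that ordinary no-regret experts can force linear regret on every forecaster, and asked how little coordination suffices to avoid this. The known remedies for adversarial environments block the experts' feedback, reweight it, or send them selection probabilities.

We show that near-optimal regret is possible with no coordination at all. First, we determine the minimax regret for black-box experts whose regret is at most $\rho(n)$ on any $n$ consecutive learning steps. For every profile $\rho$, against an adaptive adversary and up to a factor $O(\log^3T)$, it equals
\[
\sqrt{NT}\cdot\max\Big\{1,\ \max_{n\le T/N}\rho(n)/\sqrt n\Big\}.
\]
In particular, unmodified strongly adaptive learners can be followed with regret $\tilde O(\sqrt{NT})$, and no polynomially weaker profile suffices. Second, we treat partial feedback, where strong adaptivity can be unattainable. Every finite problem with observable losses that can be learned at rate $n^\beta$, $\beta\ge\frac12$, has a learner that can be followed with regret $\tilde O(N^{1-\beta}T^\beta)$. In the worst case even a centralized algorithm can improve on this only by factors logarithmic in $T$ and in the number of comparators. Both results come from a new bandit algorithm whose regret against each arm contains a negative multiple of the squared $2$-variation of the inverse square root of that arm's probability.
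\end{abstract}

\section{Introduction}

An algorithm that chooses among learners also decides what they get to learn from. If it neglects a learner for a while, that learner sees a distorted sample of the past and may give bad advice later. In an adversarial environment the distortion can be fatal. \citet{singla} exhibited two no-regret experts, one of them running \textsc{Hedge}, with which every forecaster has linear regret. \citet{corral} proved a similar impossibility. To our knowledge, all positive results for adversarial environments let the forecaster intervene in the experts' learning. This paper asks whether the intervention is needed:
\begin{quote}
\emph{Can a forecaster attain optimal regret if all it may do is choose whom to follow?}
\end{quote}

\subsection{Motivating Applications}

The question arises whenever the learners belong to someone else. In the example of \citet{singla}, an aggregator sends each user to one of several marketplaces, and each marketplace learns from the users it receives. In the example of \citet{hou}, a device sends jobs to servers that are learning how to process them. A router that sends queries to independently operated prediction services is in the same position. Such a service sees the requests that reach it. It need not accept importance weights or agree to discard data, and it does not know how many requests went elsewhere.

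\subsection{Uncoordinated Learners: Challenges and Our Results}

{\bfseries The interaction model.}
We use the basic protocol of \citet{singla}, the one for which they proved their impossibility result. The selected expert always receives its ordinary feedback. The other experts do not even learn that a round has passed. By allowing the forecaster to block feedback, \citet{singla} obtained regret $O(T^{1/(2-\beta)})$ for ``smooth'' experts with regret $n^\beta$. They asked whether $\sqrt T$ is attainable for $\beta=\frac12$, and what the least amount of coordination is that gives no regret.

{\bfseries The challenge.}
Suppose expert $j$ is selected with probability $p_{t,j}$. The expert controls its regret on the rounds it sees. The forecaster needs to control the same regret weighted by $1/p_{t,j}$. The expert does not know these weights, and they move in response to the expert's own losses. Every oscillation of $p_{t,j}$ can therefore add bias. Yet a forecaster with regret $\sqrt T$ has to keep moving its probabilities.

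{\bfseries The minimax regret for black-box experts.}
A guarantee on the whole horizon is not enough, so we classify experts by their regret on intervals. Suppose this regret is at most $\rho(n)$ on any $n$ consecutive learning steps, and let
\begin{equation}\label{eq:C}
C_\rho=\max\Big\{1,\ \max_{1\le n\le T/N}\rho(n)/\sqrt n\Big\}.
\end{equation}
Our forecaster \algo{} has regret $O(C_\rho\sqrt{NT}\log^3T)$ (Theorem~\ref{thm:blackbox}), and every forecaster has worst-case regret $\Omega(C_\rho\sqrt{NT})$ (Theorem~\ref{thm:hard}). For $\rho(n)=n^\beta$ with $\beta\ge\frac12$ the rate is $N^{1-\beta}T^\beta$. For fixed $N$, sublinear regret is possible exactly when $\rho(T)=o(T)$. Regret $\tilde O(\sqrt T)$ is possible exactly when $\rho(n)=\tilde O(\sqrt n)$, which is the strong adaptivity of \citet{daniely}.

{\bfseries Every learnable problem has a learner that can be followed.}
Strong adaptivity is impossible with bandit feedback \citep{daniely}. Our forecaster, however, needs only a weaker property, which we call \emph{robustness to selection}. We prove that this property costs only logarithmic factors in every finite problem with observable losses, whatever the rest of the feedback looks like (Theorem~\ref{thm:universal}). For bandits and contextual bandits, it suffices to add an averaging step to \textsc{EXP3} or \textsc{EXP4}. So the earlier impossibility results reflect the choice of learners. With suitable learners, the least amount of coordination is none, and $\sqrt T$ is attainable up to logarithms.

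{\bfseries Connections to the existing results.}
The closest result is \textsc{Corral} \citep{corral}. It attains $\tilde O(\sqrt T)$ by feeding importance-weighted losses to base algorithms that are stable under such weighting. Its regret against expert $j$ has a negative term proportional to $\max_t1/p_{t,j}$, which pays for the variance of the weights. We keep its log-barrier regularizer and its principle of cancelling the experts' regret with a negative term. Our negative term comes from a different mechanism, and it pays for all oscillations of $1/p_{t,j}$ at all time scales (Theorem~\ref{thm:variation}). This is why the weights never have to be communicated.

\section{The Model}

There are $N$ experts and $T$ rounds, numbered from $0$, with $2\le N\le T$. For simplicity $T$ is a known power of two. We write $L=1+\log_2T$ and $x_+=\max\{x,0\}$. The notation $\tilde O$ hides factors polylogarithmic in $T$ and, in Theorem~\ref{thm:universal}, in the number of comparators.

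\subsection{Specification of the Interaction}

The \emph{problem} of expert $j$ consists of a decision set $\cD_j$, a comparator class $\Pi_j\subseteq\cD_j$, a loss $\ell(d,z)\in[0,1]$ and a feedback function $f(d,z)$. Here $z$ ranges over a set $\cZ$ of outcomes. For a distribution $P$ on decisions we write $\ell(P,z)=\E_{d\sim P}\,\ell(d,z)$, and similarly for a distribution on outcomes. Contexts are covered by including the context in $z$ and letting a decision be a map from contexts to actions.

\algbox{{\bfseries Protocol 1.} In round $t=0,\dots,T-1$:
\begin{enumerate}\itemsep0pt
\item The adversary chooses a hidden outcome $z_t$.
\item The forecaster selects $i_t\in[N]$, and expert $i_t$ draws a decision $d_t$.
\item The forecaster incurs and observes $\ell(d_t,z_t)$.
\item Expert $i_t$ appends $(d_t,f(d_t,z_t))$ to its history. The other histories are unchanged.
\end{enumerate}}

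The adversary may randomize. It is \emph{adaptive} if $z_t$ may depend on the earlier rounds, and \emph{oblivious} otherwise. All our upper bounds hold against adaptive adversaries.

\subsection{Specification of the Experts}

An expert maps its own history to a distribution on decisions and samples from it with fresh randomness. A \emph{run} of an expert consists of $T$ steps in which it is always selected and faces an adaptive adversary. If $P_s$ is its distribution at step $s$, its instantaneous regret against $u$ is
\[
r_s(u)=\ell(P_s,z_s)-\ell(u,z_s).
\]
What an expert experiences in Protocol~1 is an initial part of a run.

A \emph{profile} is a nondecreasing function $\rho$ on $\{1,\dots,T\}$ such that $\rho(n)/n$ is nonincreasing and lies in $(0,1]$. It may depend on $T$. An expert \emph{has profile $\rho$} if, in every run,
\[
\sum_{s\in I}r_s(u)\le\rho(|I|)\qquad\text{for all intervals $I$ and all its comparators $u$.}
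\]
With full information, the black-box reductions of \citet{daniely} and \citet{jun} turn any learner with regret $Cn^\beta$ into one with interval regret $\tilde O(Cn^\beta+\sqrt n)$. An expert can apply them on its own.

\subsection{Our Objective: Optimal Regret}

The regret against expert $j$ and the overall regret are
\[
\Reg_j=\sup_{u\in\Pi_j}\E\sum_{t<T}\big(\ell(d_t,z_t)-\ell(u,z_t)\big),
\qquad \Reg=\max_j\Reg_j .
\]
The benchmark is thus the best comparator of any expert, however badly that expert was trained. \citet{singla} consider an oblivious adversary and compare with the policy an expert would hold after being selected in all rounds. Our regret is at least theirs whenever that policy is a mixture of comparators, as it is for \textsc{Hedge}, \textsc{EXP3} and gradient descent.

\section{Hardness Result}

An expert with profile $\rho$ has regret at most $\rho(T)$ when run alone. The forecaster may have to pay much more, because a weakness on short intervals can be exploited many times.

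\begin{theorem}\label{thm:hard}
There is a universal constant $c>0$ such that the following holds for every profile $\rho$ and every forecaster.
\begin{enumerate}\itemsep0pt
\item[(a)] There are $N$ experts with profile $\rho$ and an adaptive adversary for which $\Reg\ge c\,C_\rho\sqrt{NT}$.
\item[(b)] There are $N$ experts with profile $\rho$ and an oblivious adversary for which
\[
\Reg\ge c\max\big\{C_\rho\sqrt T,\ \sqrt{NT},\ N\rho(\lfloor T/N\rfloor)\big\}.
\]
\end{enumerate}
\end{theorem}

The bounds in (a) and (b) have the same order if $N$ is fixed or if $\rho(n)/\sqrt n$ is nondecreasing. As an example, the promise of regret at most $\sqrt T$ on every interval still leaves the forecaster with regret $\Omega(T^{3/4})$. The theorem concerns the worst experts with a given profile, and a particular algorithm may be easier to follow.

The proof is in Appendix~\ref{app:hard}. It uses an expert that reproduces the losses of its comparator with a lag of $n$ learning steps. Such an expert has small regret on every interval, but the forecaster learns about the comparator only when the information is stale.

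\section{Our Algorithm \algo}

\subsection{Paying for Oscillations}

Let $w$ be a finite nonnegative sequence, extended by zeros in both directions. We measure its oscillation by the squared $2$-variation of its square root,
\[
V(w)=\sup_{t_0<t_1<\dots<t_k}\ \sum_{l=1}^k\big(\sqrt{w_{t_l}}-\sqrt{w_{t_{l-1}}}\big)^2 .
\]
We have $V(w)\ge\max_tw_t$, and passing to a subsequence does not increase $V$. The plan is to bound the bias of expert $j$ in terms of $V\big((1/p_{t,j})_{t<T}\big)$ and to build a forecaster that earns this amount back.

A \emph{block} is an interval $[k2^m,(k+1)2^m)\subseteq[0,T)$ with integers $k,m\ge0$. The set $\cB$ of blocks forms a binary tree with $L$ levels. For $1\le t\le T$, the blocks that end at $t$ start at the points of
\[
S(t)=\{t-2^m:\ 2^m\text{ divides }t\}.
\]
Whenever a block ends, our forecaster moves slightly back towards the distribution it used at the start of that block. By convexity, this lowers its potential by an amount quadratic in the distance travelled during the block. The first-order effects telescope on each level of the tree.

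\subsection{Algorithm \algo}

The algorithm has one parameter $\Lambda_i>0$ per expert. Let $\Lambda=\sum_i\Lambda_i$, and define the log-barrier divergence
\[
D(x,y)=\sum_i\Lambda_i\Big(\frac{x_i}{y_i}-1-\ln\frac{x_i}{y_i}\Big).
\]

\algbox{{\bfseries Algorithm 2: \algo.} Set $p_{0,i}=\Lambda_i/\Lambda$. Let $\Omega$ be the set of distributions $p$ on $[N]$ with $p\ge p_0/T$ coordinatewise. For $t=1,\dots,T$:
\begin{enumerate}\itemsep0pt
\item In round $t-1$, select $i\sim p_{t-1}$, observe the loss $\ell$, and set $\hat\ell_{t-1}=(\ell/p_{t-1,i})\,e_i$.
\item \emph{Step.} Let $\tilde p_t=\argmin_{p\in\Omega}\ \langle p,\hat\ell_{t-1}\rangle+D(p,p_{t-1})$.
\item \emph{Look back.} Form the coordinatewise geometric mean $y_t$ given by
\[
\ln y_t=\frac{L\ln\tilde p_t+\sum_{s\in S(t)}\ln p_s}{L+|S(t)|}.
\]
\item \emph{Normalize.} Set $1/p_{t,k}=1/y_{t,k}-\lambda/\Lambda_k$ for all $k$, with $\lambda\ge0$ such that $p_t$ is a distribution.
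\end{enumerate}}

The inequality of arithmetic and geometric means gives $\sum_ky_{t,k}\le1$. Hence $\lambda$ exists, and $p_t\ge y_t\ge p_0/T$. The algorithm stores $O(L)$ distributions, and Steps 2 and 4 are one-dimensional searches.

\subsection{Theoretical Guarantees}

The following inequality is the basis of all our upper bounds. It makes no assumption on the experts, so it is a statement about adversarial multi-armed bandits. Let $\bar\ell_{t,j}$ be the expected loss on $z_t$ of the distribution that expert $j$ holds in round $t$.

\begin{theorem}\label{thm:variation}
For every $j$, \algo{} satisfies
\[
\E\sum_{t<T}\big(\ell(d_t,z_t)-\bar\ell_{t,j}\big)\le 1+2L\Lambda+\frac{T}{2\min_i\Lambda_i}-\frac{\Lambda_j}{6L^3}\,\E\,V\big((1/p_{t,j})_{t<T}\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:variation}. We next describe the experts whose bias is covered by the last term.

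\subsubsection{Learning Dynamics That Are Robust to Selection}

\begin{definition}\label{def:robust}
Consider a run in which the adversary chooses, together with each $z_s$, a bounded weight $w_s\ge0$ that is never shown to the expert. The expert is \emph{$(a,\epsilon)$-robust} if, in every such run and for each of its comparators $u$,
\[
\E\sum_{s<T}w_s\,r_s(u)\le\epsilon\,\E\sum_{s<T}w_s+a\,\E\,V(w).
\]
\end{definition}

Constant weights give the ordinary regret bound $\epsilon T+2a$. The three propositions below, proved in Appendix~\ref{app:robust}, supply robust experts. The first requires no change to the expert.

\begin{proposition}\label{prop:interval}
Suppose that in every run $\sum_{s\in I}r_s(u)\le\epsilon_0|I|+C\sqrt{|I|}$ for all intervals $I$ and comparators $u$. Then the expert is $(a,\ \epsilon_0+2C^2L^2/a)$-robust for every $a>0$.
\end{proposition}

For partial feedback, fix a problem with a finite comparator class $\Pi$. A \emph{$(\kappa,\epsilon)$-update rule} assigns to each full-support distribution $q$ on $\Pi$ a distribution $P_q$ on decisions, and full-support distributions $q^+(\cdot\mid d,o)$ on $\Pi$, such that
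\begin{equation}\label{eq:rule}
\ell(P_q,z)-\ell(u,z)\le\epsilon+\kappa\,\E_{d\sim P_q}\ln\frac{q^+(u\mid d,f(d,z))}{q(u)}\qquad\text{for all }u\in\Pi,\ z\in\cZ .
\end{equation}
For example, one step of \textsc{EXP3} or \textsc{EXP4} with $K$ actions and learning rate $\eta$ is a $(1/\eta,\eta K/2)$-update rule. An expert can make any update rule robust by looking back on its own history, this time with an arithmetic mean.

\algbox{{\bfseries Algorithm 3: \mix{}} (run by an expert, counting only its own steps). Let $q_0$ be uniform on $\Pi$. For $t=1,\dots,T$:
\begin{enumerate}\itemsep0pt
\item In step $t-1$, draw $d\sim P_{q_{t-1}}$ and observe the feedback $o$.
\item Set $\tilde q_t=(1-\frac1T)\,q_{t-1}^+(\cdot\mid d,o)+\frac1Tq_0$ and $\displaystyle q_t=\frac{L\tilde q_t+\sum_{s\in S(t)}q_s}{L+|S(t)|}$.
\end{enumerate}}

\begin{proposition}\label{prop:mix}
With a $(\kappa,\epsilon)$-update rule, \mix{} is $(9L^2H\kappa,\ \epsilon)$-robust for every $H\ge2+\ln(T|\Pi|)$.
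\end{proposition}

Good update rules exist whenever learning is possible. Call a problem \emph{finite} if its decision and outcome sets are finite. Say that it has \emph{observable losses} if $d$ and $f(d,z)$ determine $\ell(d,z)$. Say that it is \emph{learnable at rate $R$} if for each $n$ some algorithm has the following property. For every distribution $M$ on $\cZ$ and every $u\in\Pi$, if the outcomes are i.i.d.\ from $M$, then with probability at least $\frac12$,
\[
\sum_{s<k}\big(\ell(d_s,M)-\ell(u,M)\big)\le R(n)\qquad\text{for all }k\le n .
\]
When every decision is a comparator, expected regret $R(n)/2$ on i.i.d.\ outcomes suffices, by Markov's inequality.

\begin{proposition}\label{prop:rule}
Let a finite problem with observable losses be learnable at rate $R(n)=Cn^\beta$, where $C\ge1$ and $\beta\in[\frac12,1]$. For every power of two $m\le T$, the problem has a $\big(512LR(m),\ 5R(m)/m\big)$-update rule.
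\end{proposition}

\subsubsection{No-regret Guarantees of \algo}

The next three theorems are proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:robust}
Given $a_1,\dots,a_N\ge0$, run \algo{} with $\Lambda_i=6L^3a_i+\sqrt{T/N}$. If expert $j$ is $(a_j,\epsilon)$-robust, then, whatever the other experts do,
\[
\Reg_j\le\epsilon T+12L^4\sum_ia_i+3L\sqrt{NT}.
\]
\end{theorem}

Our first main result matches Theorem~\ref{thm:hard}(a) for every profile.

\begin{theorem}[Black-box experts]\label{thm:blackbox}
Let $\rho$ be a profile, and take $a_i=C_\rho\sqrt{T/N}/L$ for all $i$. For every expert $j$ with profile $\rho$,
\[
\Reg_j\le15L^3\,C_\rho\sqrt{NT}.
\]
\end{theorem}

The forecaster needs to know only the number $C_\rho$. If the interval bounds hold only with probability $1-\delta$ in each run, the same proof gives an extra term $\delta NT^2$. The theorem also covers learners that are not strongly adaptive. Projected gradient descent with step size $\eta$, on a bounded domain with Lipschitz convex losses, has interval regret $O(\min\{n,1/\eta+\eta n\})$. With $\eta=(N/T)^{1/3}$ it can be followed with regret $\tilde O(N^{1/3}T^{2/3})$. This is the exponent of $T$ that \citet{singla} obtained with blocking.

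Our second main result makes an assumption only on the problems that the experts face.

\begin{theorem}[All learnable problems]\label{thm:universal}
\leavevmode
\begin{enumerate}\itemsep0pt
\item[(a)] Suppose all $N$ problems satisfy the hypotheses of Proposition~\ref{prop:rule}, and let $H=2+\ln(T\max_j|\Pi_j|)$. There are experts for these problems with which a suitably tuned \algo{} has
\[
\Reg=O\big(L^7\,C\,(NH)^{1-\beta}\,T^\beta\big).
\]
\item[(b)] Suppose problem $i$ is a bandit or contextual bandit problem with $K_i$ actions and a finite policy class $\Pi_i$. If each expert runs \mix{} with the \textsc{EXP4} update, then with suitable parameters
\[
\Reg=O\Big(L^3\sqrt{T\textstyle\sum_iK_i\ln(T|\Pi_i|)}\Big).
\]
\end{enumerate}
\end{theorem}

All parameters are fixed before the first round. The experts in (b) are explicit. Those in (a) come from a minimax argument and need not be efficient.

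Up to the logarithmic factors, neither bound can be improved in general, even by one algorithm that controls all decisions and sees all feedback. For multi-armed bandits, (b) matches the lower bound $\Omega(\min\{T,\sqrt{T\sum_iK_i}\})$ of \citet{auer}. For (a), give each expert a bandit problem with $m=\lfloor T/N\rfloor$ arms and losses in $\{0,\Delta\}$, where $\Delta=\min\{1,Cm^{\beta-1}\}$. Each problem is learnable at rate $O(\Delta\min\{n,\sqrt{mn}\})=O(Cn^\beta)$ \citep{audibert}. The lower bound for all $Nm$ arms together is $\Omega(\Delta T)=\Omega(\min\{T,CN^{1-\beta}T^\beta\})$.

\section{Background and Related Work}

\subsection{Background}

{\bfseries Regret on intervals and weighted regret.}
Interval guarantees were developed by \citet{herbster}, \citet{hazan} and \citet{daniely}. \citet{cesa} bound weighted regret in terms of the total variation of the weights. Definition~\ref{def:robust} uses squared increments, so many small oscillations are cheap. Proposition~\ref{prop:interval} is a one-sided discrete relative of the inequality of \citet{young} at its critical exponent. The dyadic chaining in Lemma~\ref{lem:dyadic} is the classical Rademacher--Menshov argument.

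{\bfseries Returning to past iterates.}
The averaging in \mix{} is an instance of mixing past posteriors \citep{bousquet}, which was designed for tracking recurring comparators. Pulling an iterate back to a checkpoint also appears in the Lookahead optimizer \citep{zhang}. With full information, \citet{kapralov} and \citet{mansour} use gains from following trends at several scales to obtain interval guarantees and to pay for movement. The log-barrier update is from \citet{fosterlb}. Our contribution is to use the convexity gaps of dyadic averaging to cancel selection bias, both in the forecaster and in the expert.

{\bfseries Update rules from minimax arguments.}
Inequalities like \eqref{eq:rule}, and their derivation by duality, come from work on exploration by optimization and the information ratio \citep{lattimore,fosteradv,xu}. Converses from low regret to bounded decision--estimation coefficients appear in \citet{fosteradv}, \citet{glasgow} and \citet{chen}. Proposition~\ref{prop:rule} is a variant of these results, and the stopping argument in its proof comes from the same literature. We prove it in the form we need.

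\subsection{Related Work}

{\bfseries Combining learners in adversarial environments.}
\citet{maillard} obtained regret $T^{2/3}$ by passing importance-weighted losses to bandit learners, and \citet{corral} improved this to $\sqrt T$. \citet{singla} reduced the communication to one bit per round, at rate $T^{2/3}$. \citet{hou} studied trees of learners in which each node tells its child the probability of being reached, and obtained $T^{2/3}$ for two levels. Each of these results, like ours, needs a property of the learners beyond a regret bound for the whole horizon.

{\bfseries Combining learners in stochastic environments.}
With i.i.d.\ outcomes, selection changes how much data an expert sees but does not bias the data. Rates of the form $N^{1-\beta}T^\beta$ are known in that setting \citep{pacchiano,cutkosky,latypov}. Theorems~\ref{thm:blackbox} and~\ref{thm:universal} give the same rate against adaptive adversaries.

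\section{Conclusions}

A forecaster can use learners' advice at a nearly optimal rate without touching their feedback. For black-box experts, the attainable regret is determined by their regret on intervals. For any finite learnable problem with observable losses, an expert can make itself suitable at a logarithmic cost.

Three questions remain open. We do not know the best power of $\log T$. For oblivious adversaries, our bounds leave a gap in $N$ when $\rho(n)/\sqrt n$ peaks on short intervals. Finally, Theorem~\ref{thm:universal}(a) builds a new learner from the problem, and it would be useful to have an efficient wrapper around a given partial-feedback learner.

\appendix

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

An expert with a single decision has every profile. The oblivious $\Omega(\sqrt{NT})$ lower bound for $N$-armed bandits \citep[Theorem~5.1]{auer} therefore applies. It remains to prove the terms that involve $\rho$. We combine the change of measure of \citet{auer} with the repeated outcomes used in lower bounds for delayed feedback \citep{weinberger}. Fix $n\le T/N$ and let $\Delta=\rho(n)/n$.

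\medskip\noindent{\bfseries The experts.}
Expert $i$ has three decisions. Its only comparator $u_i$ has a loss in $\{0,\Delta\}$ chosen by the adversary. The other two decisions have constant losses $0$ and $\Delta$. The feedback reveals all three losses. In its first $n$ steps the expert incurs $\Delta$. In step $s\ge n$ it uses a constant decision to incur the loss that $u_i$ had in step $s-n$.

On an interval $I$ the regret telescopes to at most $\Delta\min\{|I|,n\}\le\rho(|I|)$, so the expert has profile $\rho$. On an initial interval its regret is nonnegative. Summing over the experts gives
\begin{equation}\label{eq:echo}
\sum_t\ell(d_t,z_t)\ge\sum_t\ell(u_{i_t},z_t).
\end{equation}

\noindent{\bfseries Adaptive adversary.}
Draw independent bits $\sigma_{i,b}$ for $i\in[N]$ and $b\ge0$. Under $\mathbb P_0$ all bits are fair. Under $\mathbb P_j$ the bits of expert $j$ have mean $\frac12-\delta$ instead, where $\delta=\frac18\sqrt{nN/T}\le\frac18$. If expert $i$ has been selected $s$ times before round $t$, set $\ell(u_i,z_t)=\Delta\sigma_{i,\lfloor s/n\rfloor}$.

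The forecaster first sees $\sigma_{i,b}$ in step $(b+1)n$ of expert $i$. So the bits in force in round $t$ are unseen, and given the forecaster's past and $i_t$ they have their prior law. Let $T_j$ be the number of selections of $j$. By \eqref{eq:echo}, under $\mathbb P_j$,
\[
\Reg_j\ge\Delta\delta\,(T-\E_jT_j).
\]
Choose $j$ with $\E_0T_j\le T/N$. The forecaster sees at most $T_j/n$ bits of expert $j$. By the chain rule, the relative entropy between the laws of its view under $\mathbb P_0$ and $\mathbb P_j$ is at most
\[
\frac{\E_0T_j}{n}\cdot\frac12\ln\frac1{1-4\delta^2}\le\frac{4\delta^2T}{nN}=\frac1{16}.
\]
Pinsker's inequality gives $\E_jT_j\le T/2+T/4$. Hence $\Reg_j\ge\Delta\delta T/4=\frac1{32}\rho(n)\sqrt{NT/n}$. Maximizing over $n$ proves (a).

\medskip\noindent{\bfseries Oblivious adversary.}
Now set $\ell(u_i,z_t)=\Delta\sigma_{i,\lfloor t/n\rfloor}$ and $\delta=\frac18\sqrt{n/T}$. A loss reproduced in round $t$ dates from round $t-n$ or earlier, so the bits in force are again unseen. At most $T/n$ bits of expert $j$ are ever seen. The same calculation gives $\Reg_j\ge\frac1{32}\rho(n)\sqrt{T/n}$, which yields the term $C_\rho\sqrt T$.

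Finally, let $n=\lfloor T/N\rfloor$ and give every comparator the constant loss $\Delta$. Since $n+1>T/N$, fewer than $N/2$ experts are selected more than $n$ times in the first $T/2$ rounds. So some expert $j$ is selected at most $n$ times in these rounds with probability at least $\frac12$. Change the loss of $u_j$ to $0$ throughout. On that event the forecaster's first $T/2$ rounds are unchanged, and each costs $\Delta$. Thus $\Reg_j\ge\Delta T/4\ge N\rho(n)/4$. \qed

\section{Proof of Theorem~\ref{thm:variation}}\label{app:variation}

We first relate $V$ to the tree of blocks. For a nonnegative sequence $w=(w_0,\dots,w_{T-1})$, let $\lw_B$ and $\uw_B$ be its minimum and maximum on a block $B$. Let $B'$ be the parent of $B$, with the convention $\lw_{B'}=0$ when $B$ is the root. Telescoping gives
\begin{equation}\label{eq:layers}
\lw_B=\sum_{A\in\cB:\,A\supseteq B}(\lw_A-\lw_{A'}),
\end{equation}
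and every term is nonnegative.

\begin{lemma}\label{lem:dyadic}
Let $Q(w)=w_0+\sum_{[s,t)\in\cB,\ t<T}(\sqrt{w_t}-\sqrt{w_s})_+^2$. Then
\[
\text{(i)}\quad\sum_{B\in\cB}\big(\sqrt{\uw_B}-\sqrt{\lw_{B'}}\big)^2\le2L\,V(w),
\qquad\qquad
\text{(ii)}\quad V(w)\le3L^2\,Q(w).
\]
\end{lemma}

\begin{proof}
Write $g=\sqrt w$.

(i) The root contributes at most $V(w)$. Any other term is a squared difference of two values of $g$ inside $B'$. The left children on one level have disjoint parents, so together they contribute at most $V(w)$. The same holds for the right children.

(ii) Define $V^+$ like $V(w)$, but counting only positive increments. An interval $[s,t)$ with $0\le s<t<T$ is a disjoint union of at most $2(L-1)$ blocks. An increment that starts at a negative index needs one more piece, the jump from $0$ to $g_0$. Disjoint intervals use different pieces, so the Cauchy--Schwarz inequality gives $V^+\le2LQ(w)$.

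Now fix an increasing sequence of indices, and let $x_1\ge x_2\ge\cdots$ be the sizes of the strict decreases of $g$ along it. There are at most $T$ of them. Let the $k$ largest go from $s_l$ to $t_l$, for $l=1,\dots,k$ in temporal order, and put $t_0=-1$. Since $g_{t_0}=0\le g_{t_k}$,
\[
\sum_{l=1}^k(g_{s_l}-g_{t_{l-1}})\ge\sum_{l=1}^k(g_{s_l}-g_{t_l})\ge kx_k .
\]
The increments on the left are over non-overlapping intervals, so Cauchy--Schwarz gives $V^+\ge kx_k^2$. Therefore $\sum_kx_k^2\le(1+\ln T)V^+\le LV^+$. As $L\ge2$, we conclude that $V(w)\le(L+1)V^+\le3L^2Q(w)$.
\end{proof}

Fix $j$, and let $x=(1-\frac1T)e_j+\frac1Tp_0\in\Omega$. Put
\[
\psi_t=D(x,p_t),\qquad\tilde\psi_t=D(x,\tilde p_t),\qquad w_t=1/p_{t,j}.
\]
We have $x_j\ge\frac12$. Since $\Lambda_i/p_{0,i}=\Lambda$ and $x_i\ge p_{0,i}/T$, we also have $\psi_0\le\Lambda\ln T$. We use the identity
\begin{equation}\label{eq:three}
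D(x,y)-D(x,p)-D(p,y)=\sum_i\Lambda_i(x_i-p_i)\Big(\frac1{y_i}-\frac1{p_i}\Big).
\end{equation}

\noindent{\bfseries Step 1. The mirror descent step.}
First-order optimality of $\tilde p_{t+1}$ and \eqref{eq:three} give
\[
\langle\tilde p_{t+1}-x,\hat\ell_t\rangle\le\psi_t-\tilde\psi_{t+1}-D(\tilde p_{t+1},p_t).
\]
With $r=\tilde p_{t+1,i_t}/p_{t,i_t}$,
\[
\langle p_t-\tilde p_{t+1},\hat\ell_t\rangle-D(\tilde p_{t+1},p_t)\le(1-r)_+-\Lambda_{i_t}(r-1-\ln r)\le\frac1{2\Lambda_{i_t}},
\]
because $r-1-\ln r\ge\frac12(1-r)_+^2$. Adding the two inequalities,
\begin{equation}\label{eq:omd}
\langle p_t-x,\hat\ell_t\rangle\le\psi_t-\tilde\psi_{t+1}+\frac1{2\min_i\Lambda_i}.
\end{equation}

\noindent{\bfseries Step 2. The gain from looking back.}
Fix $t\ge1$ and write $y=y_t$. Let $v$ range over the points being averaged, with weight $\omega_v=1$ for $\tilde p_t$ and $\omega_v=1/L$ for each $p_s$, $s\in S(t)$. By the definition of $y$, we have $\sum_v\omega_v\ln(y_i/v_i)=0$ for every $i$. We may therefore change the coefficient of this sum freely:
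\begin{align*}
\sum_v\omega_v\big(D(x,v)-D(x,y)\big)
&=\sum_i\Lambda_i\sum_v\omega_v\Big(\frac{x_i}{v_i}-\frac{x_i}{y_i}-\ln\frac{y_i}{v_i}\Big)\\
&=\sum_i\frac{\Lambda_ix_i}{y_i}\sum_v\omega_v\Big(\frac{y_i}{v_i}-1-\ln\frac{y_i}{v_i}\Big)\\
&\ge\frac{\Lambda_j}2\sum_v\omega_v\big(y_j^{-1/2}-v_j^{-1/2}\big)^2 .
\end{align*}
The last line keeps only $i=j$ and uses $r-1-\ln r\ge(\sqrt r-1)^2$.

For $p=p_t$, the right side of \eqref{eq:three} is $\lambda\sum_i(x_i-p_{t,i})=0$. Hence $\psi_t\le D(x,y)$. Moreover $p_{t,j}\ge y_j$, so $(\sqrt{w_t}-\sqrt{w_s})_+\le|y_j^{-1/2}-p_{s,j}^{-1/2}|$. It follows that
\begin{equation}\label{eq:gain}
\psi_t-\tilde\psi_t\le\frac1L\sum_{s\in S(t)}\Big(\psi_s-\psi_t-\frac{\Lambda_j}2(\sqrt{w_t}-\sqrt{w_s})_+^2\Big).
\end{equation}

\noindent{\bfseries Step 3. Summing over the tree.}
In the sum of \eqref{eq:gain} over $t=1,\dots,T$, each block $[s,t)$ occurs once. On each of the $L$ levels, the differences $\psi_s-\psi_t$ add up to $\psi_0-\psi_T$. Thus, with $w=(w_t)_{t<T}$,
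\begin{align*}
\sum_{t<T}(\psi_t-\tilde\psi_{t+1})&=\psi_0-\psi_T+\sum_{t=1}^T(\psi_t-\tilde\psi_t)\\
&\le2(\psi_0-\psi_T)-\frac{\Lambda_j}{2L}\big(Q(w)-w_0\big)
\le2L\Lambda-\frac{\Lambda_j}{6L^3}V(w).
\end{align*}
The last step uses $\psi_T\ge0$, $\Lambda_jw_0=\Lambda$, $2\ln T+\frac1{2L}\le2L$ and Lemma~\ref{lem:dyadic}(ii).

Sum \eqref{eq:omd} over $t$ and take expectations. Given the past and $z_t$, the vector $\hat\ell_t$ has mean $\bar\ell_t$, and the forecaster's loss has mean $\langle p_t,\bar\ell_t\rangle$. Since $\langle x,\bar\ell_t\rangle\le\bar\ell_{t,j}+1/T$, the theorem follows. \qed

\section{Proofs of Propositions~\ref{prop:interval}, \ref{prop:mix} and~\ref{prop:rule}}\label{app:robust}

\subsection{Proof of Proposition~\ref{prop:interval}}

Let $W=\sum_sw_s$. Apply \eqref{eq:layers} to the blocks of length one. Because its terms are nonnegative, on every sample path
\begin{align*}
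\sum_sw_sr_s(u)=\sum_B(\lw_B-\lw_{B'})\sum_{s\in B}r_s(u)
&\le\epsilon_0W+C\sum_B(\lw_B-\lw_{B'})\sqrt{|B|}\\
&\le\epsilon_0W+2C\sum_B\big(\sqrt{\lw_B}-\sqrt{\lw_{B'}}\big)\sqrt{\lw_B|B|}.
\end{align*}
We have $\sum_B\lw_B|B|\le LW$. By Cauchy--Schwarz and Lemma~\ref{lem:dyadic}(i), the last term is at most
\[
2C\sqrt{2LV(w)\cdot LW}\le aV(w)+\frac{2C^2L^2}aW .
\]
Taking expectations completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:mix}}

Fix $u$, and let $\varphi_t=\ln q_t(u)$ and $\tilde\varphi_t=\ln\tilde q_t(u)$. For a block $B=[s,t)$, write $X_B=\varphi_t-\varphi_s$ and $w_B=w_{t-1}$. By induction $q_t(u)\ge1/(T|\Pi|)$, so $2+X_B\le H$.

\medskip\noindent{\bfseries Step 1. Reduction to a pathwise bound.}
The weight $w_s$ is fixed before the expert draws its decision in step $s$. Multiply \eqref{eq:rule} by $w_s$, and use $-\ln(1-\frac1T)\le\frac2T$ and $\frac1T\sum_sw_s\le V(w)$. This gives
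\[
\E\sum_sw_sr_s(u)\le\epsilon\,\E\sum_sw_s+2\kappa\,\E V(w)+\kappa\,\E Y,
\qquad Y=\sum_{t=1}^Tw_{t-1}(\tilde\varphi_t-\varphi_{t-1}).
\]
It suffices to show that $Y\le8L^2HV(w)$ on every path.

\medskip\noindent{\bfseries Step 2. The gain from averaging.}
Divide the definition of $q_t(u)$ by $q_t(u)$ and rearrange. Then
\[
\tilde\varphi_t-\varphi_t\le e^{\tilde\varphi_t-\varphi_t}-1=\frac1L\sum_{s\in S(t)}\big(1-e^{-X_{[s,t)}}\big)
\le\frac1L\sum_{s\in S(t)}\Big(X_{[s,t)}-\frac{(X_{[s,t)})_+^2}H\Big).
\]
Here we used $1-e^{-x}\le x$ for $x<0$, and $1-e^{-x}\le x-x^2/(2+x)$ for $x\ge0$. Consequently
\begin{equation}\label{eq:Y}
Y\le\sum_{|B|=1}w_BX_B+\frac1L\sum_Bw_BX_B-\frac1{LH}\sum_Bw_B(X_B)_+^2 .
\end{equation}

\noindent{\bfseries Step 3. The linear terms.}
The quantity $X_B$ is additive over a partition of a block. So for each level $m$, \eqref{eq:layers} gives
\[
\sum_{|B|=2^m}w_BX_B=\sum_{|B|=2^m}(w_B-\lw_{B'})X_B+\sum_{|A|>2^m}(\lw_A-\lw_{A'})X_A
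\le\sum_{B\in\cB}(w_B-\lw_{B'})(X_B)_+ .
\]
Insert this in \eqref{eq:Y}, and maximize the term of each block over $(X_B)_+$. Blocks with $w_B=0$ contribute nothing. We obtain
\begin{align*}
Y\le\sum_B\Big(2(w_B-\lw_{B'})(X_B)_+-\frac{w_B(X_B)_+^2}{LH}\Big)
&\le LH\sum_{B:\,w_B>0}\frac{(w_B-\lw_{B'})^2}{w_B}\\
&\le4LH\sum_B\big(\sqrt{w_B}-\sqrt{\lw_{B'}}\big)^2 .
\end{align*}
By Lemma~\ref{lem:dyadic}(i), this is at most $8L^2HV(w)$. \qed

\subsection{Proof of Proposition~\ref{prop:rule}}

Let $\nu$ be a distribution on $\Pi\times\cZ$. Let $\bar M$ be the law of $z$, and let $M_u$ be its law given $u$, for each $u$ of positive probability. Choose a decision $d^*$ that minimizes $\ell(\cdot,\bar M)$, and define
\[
c(d)=\ell(d,\bar M)-\ell(d^*,\bar M)\in[0,1],\qquad\Delta_u=\ell(d^*,\bar M)-\ell(u,M_u)\le1 .
\]
Write $M^d$ for the law of $f(d,z)$ under $z\sim M$, and let
\[
h_u(d)=1-\sum_o\sqrt{M_u^d(o)\,\bar M^d(o)} .
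\]
We extend $c$ and $h_u$ linearly to measures on decisions. Two laws with Hellinger affinity $1-h$ have total variation distance at most $\sqrt{2h}$ and relative entropy at least $2h$. As losses are observable,
\begin{equation}\label{eq:obs}
|\ell(d,\bar M)-\ell(d,M_u)|\le\sqrt{2h_u(d)} .
\end{equation}

\noindent{\bfseries Step 1. One scale.}
Let $\delta_n=2R(n)/n$, which is nonincreasing in $n$. Run the algorithm for horizon $n$, and let $\tau\le n$ be the first $k$ with $\sum_{s<k}(c(d_s)+\delta_n)\ge2R(n)$. Let $\mu_n(d)$ be the expected number of steps $s<\tau$ with $d_s=d$ when the outcomes are i.i.d.\ from $\bar M$. The mass of $\mu_n$ is at most $n$, and $c(\mu_n)\le2R(n)+1\le3R(n)$. We claim that
\begin{equation}\label{eq:info}
\Delta_u\ge\delta_n\quad\Longrightarrow\quad h_u(\mu_n)\ge\tfrac1{128}.
\end{equation}

If $\Delta_u\ge\delta_n$, then on every path $\sum_{s<\tau}(\ell(d_s,\bar M)-\ell(u,M_u))\ge2R(n)$. Under $M_u$, with probability at least $\frac12$, we also have $\sum_{s<\tau}(\ell(d_s,M_u)-\ell(u,M_u))\le R(n)$. In that case \eqref{eq:obs} and Cauchy--Schwarz give $\sum_{s<\tau}h_u(d_s)\ge R(n)^2/(2n)\ge\frac12$. So the event $F=\{\sum_{s<\tau}h_u(d_s)>\frac1{32}\}$ has probability at least $\frac12$ under $M_u$.

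Truncate the experiment after $\tau$ steps, or as soon as a decision takes the running sum of $h_u$ above $\frac1{32}$. In the second case, record that decision but not its feedback. The transcript determines whether $F$ occurs. Suppose that an amount $b$ of the budget $\frac1{32}$ remains after some history. Then the laws of the rest of the transcript under $M_u$ and $\bar M$ have affinity at least $1-b$. This follows by backward induction: the next decision has the same law in both cases, and $(1-h)(1-b+h)\ge1-b$ for $0\le h\le b$.

The two laws of the transcript are therefore within total variation distance $\frac14$. So $F$ has probability at least $\frac14$ under $\bar M$, which proves \eqref{eq:info}.

\medskip\noindent{\bfseries Step 2. Mixing the scales.}
Consider the measure
\[
\sum_{n\in\{1,2,4,\dots,m\}}\frac{\delta_m}{2LR(n)}\,\mu_n .
\]
It has at most $L$ terms, each of mass at most $\delta_m/(L\delta_n)\le1/L$. Put the remaining mass on $d^*$ to obtain a distribution $P$. Then $c(P)\le\frac32\delta_m$.

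Suppose $\Delta_u\ge\delta_m$, and let $n$ be the least power of two with $\delta_n\le\Delta_u$. Since $\delta_1\ge2$, we have $2\le n\le m$ and $\Delta_u<\delta_{n/2}\le2\delta_n$. The product $\delta_nR(n)$ is nondecreasing because $\beta\ge\frac12$. Hence \eqref{eq:info} gives
\[
h_u(P)\ge\frac{\delta_m}{256LR(n)}\ge\frac{\delta_n}{256LR(m)}\ge\frac{\Delta_u}\kappa,\qquad\text{where }\kappa=512LR(m).
\]
Thus $\Delta_u\le\delta_m+\kappa h_u(P)$ for every $u$. Let $I=\E_u\E_{d\sim P}\KL(M_u^d\,\|\,\bar M^d)$ and $\epsilon=\frac52\delta_m=5R(m)/m$. We have shown that
\begin{equation}\label{eq:bayes}
\E_\nu\big[\ell(P,z)-\ell(u,z)\big]=c(P)+\E_u\Delta_u\le\epsilon+\kappa I/2 .
\end{equation}

\noindent{\bfseries Step 3. Minimax.}
Fix $q$ with full support. Consider the pairs $(P,W)$ in which $P$ is a distribution on decisions, $\sum_uW(d,o,u)=P(d)$, and $W(d,o,u)\ge P(d)q(u)/2$. They form a compact convex set. On this set define
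\[
G(P,W;u,z)=\ell(P,z)-\ell(u,z)-\kappa\sum_{d:\,P(d)>0}P(d)\ln\frac{W(d,f(d,z),u)}{P(d)\,q(u)} .
\]
This function is convex in $(P,W)$ by the joint convexity of relative entropy. It is continuous because the ratio stays in $[\frac12,1/q(u)]$.

Given $\nu$, take $P$ from Step 2 and $W(d,o,u)=P(d)\big(q(u)+\nu(u\mid d,o)\big)/2$. Here $\nu(\cdot\mid d,o)$ is the posterior given $f(d,z)=o$, defined as $q$ if this event has probability zero. By concavity, the logarithm in $G$ is at least $\frac12\ln(\nu(u\mid d,o)/q(u))$. The expectation of the latter is $\frac12(I+\KL(\nu_\Pi\|q))\ge I/2$, where $\nu_\Pi$ is the law of $u$. So \eqref{eq:bayes} gives $\E_\nu G\le\epsilon$.

Since $\nu$ was arbitrary, the minimax theorem yields one pair $(P,W)$ with $G\le\epsilon$ for all $(u,z)$. Set $P_q=P$ and $q^+(u\mid d,o)=W(d,o,u)/P(d)$, with $q^+=q$ when $P(d)=0$. This is \eqref{eq:rule}. \qed

\section{Proofs of Theorems~\ref{thm:robust}, \ref{thm:blackbox} and~\ref{thm:universal}}\label{app:main}

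\noindent{\bfseries Proof of Theorem~\ref{thm:robust}.}
Fix $u\in\Pi_j$. We construct a weighted run of expert $j$. Its adversary simulates the original adversary, the forecaster and the other experts until the next round $t$ with $i_t=j$. It then presents $z_t$ with weight $1/p_{t,j}$. Both are fixed before the expert draws its decision. When the simulation ends, it fills the remaining steps with arbitrary outcomes of weight zero.

The nonzero weights form a subsequence of $(1/p_{t,j})_{t<T}$. Given the past and $z_t$, the ratio $\mathbf 1\{i_t=j\}/p_{t,j}$ has mean one. Hence $\E\sum_sw_s=T$, and robustness gives
\[
\E\sum_{t<T}\big(\bar\ell_{t,j}-\ell(u,z_t)\big)=\E\sum_sw_sr_s(u)\le\epsilon T+a_j\,\E\,V\big((1/p_{t,j})_{t<T}\big).
\]
Add Theorem~\ref{thm:variation}. Since $a_j\le\Lambda_j/(6L^3)$, the two variation terms have a nonpositive sum. What remains is at most
\[
\epsilon T+1+12L^4\sum_ia_i+2L\sqrt{NT}+\tfrac12\sqrt{NT},
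\]
which implies the stated bound. \qed

\medskip\noindent{\bfseries Proof of Theorem~\ref{thm:blackbox}.}
Let $m=\lfloor T/N\rfloor\ge T/(2N)$. For $n\le m$ we have $\rho(n)\le C_\rho\sqrt n$ by \eqref{eq:C}. For $n>m$ we have $\rho(n)\le n\rho(m)/m\le C_\rho n/\sqrt m$. So Proposition~\ref{prop:interval} applies with $C=C_\rho$ and $\epsilon_0=C_\rho/\sqrt m$. Theorem~\ref{thm:robust} then gives
\[
\Reg_j\le\big(\sqrt2+2L^3+12L^3+3L\big)\,C_\rho\sqrt{NT},
\]
and the factor in parentheses is at most $15L^3$ because $L\ge2$. \qed

\medskip\noindent{\bfseries Proof of Theorem~\ref{thm:universal}.}
(a) If $T<NH$, then $C(NH)^{1-\beta}T^\beta\ge T$ and there is nothing to prove. Otherwise, let $m$ be the largest power of two with $m\le T/(NH)$. Each expert runs \mix{} with the rule of Proposition~\ref{prop:rule}. By Proposition~\ref{prop:mix}, it is $\big(O(L^3HCm^\beta),\ 5Cm^{\beta-1}\big)$-robust. Theorem~\ref{thm:robust} gives
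\[
\Reg=O\big(CTm^{\beta-1}+L^7NHCm^\beta+L\sqrt{NT}\big)=O\big(L^7C(NH)^{1-\beta}T^\beta\big).
\]

(b) With $K$ actions, take $P_q=q$. After playing policy $d$ on context $x$ and observing the loss $\ell$, set
\[
\hat\ell(u)=\frac{\ell\cdot\mathbf 1\{u(x)=d(x)\}}{q(\{v:v(x)=d(x)\})},\qquad q^+(u)\propto q(u)e^{-\eta\hat\ell(u)} .
\]
The estimate is nonnegative and unbiased, and $\E\langle q,\hat\ell^2\rangle\le K$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
\[
\frac1\eta\ln\frac{q^+(u)}{q(u)}\ge\langle q,\hat\ell\rangle-\hat\ell(u)-\frac\eta2\langle q,\hat\ell^2\rangle .
\]
Taking expectations shows that this is a $(1/\eta,\eta K/2)$-update rule.

Let $H_i=2+\ln(T|\Pi_i|)$, and let expert $i$ use $\eta_i=2\epsilon/K_i$. By Proposition~\ref{prop:mix} and Theorem~\ref{thm:robust},
\[
\Reg\le\epsilon T+\frac{54L^6}\epsilon\sum_iK_iH_i+3L\sqrt{NT}.
\]
The choice $\epsilon=L^3\sqrt{\sum_iK_iH_i/T}$ completes the proof. \qed

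\end{document}
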